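# An Asymptotically Log-Optimal Conformal Test Martingale for Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal test martingales monitor whether a data stream is exchangeable, with a distribution-free false-alarm guarantee that holds at all times. They see the data only through conformal p-values, and it has been open whether they can collect evidence at the optimal rate on general observation spaces. We show that they can. On any standard Borel space, we construct one conformal test martingale whose log-growth rate against every stationary ergodic process is the mutual information between an observation and its past. The same martingale is optimal under finitely many changes of regime and under gradual drift. No e-process grows faster, even one designed for the true alternative. We also find the exact first-order delay of distribution-free change detection, for every length of the pre-change sample. The results need no density, moment or mixing assumptions, and the $n$th update takes $O(\log n)$ operations.

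## 1 Introduction

Most guarantees in machine learning assume exchangeable data. A deployed system can lose this property through serial dependence, an abrupt change or slow drift, so the assumption should be checked as observations arrive. A *test martingale* $(S_n)$ does this with the guarantee

$$
\mathbb P\big(S_n\ge 1/\alpha\text{ for some }n\big)\le\alpha\qquad\text{under every exchangeable law.}\tag{1}
$$

In the filtration of the data, martingales for this hypothesis are powerless [4]. Conformal test martingales avoid the obstruction by retaining only a sequence of p-values [1, 2].

The question is what this loss of information costs. For finite alphabets, an e-process with optimal growth against Markov alternatives is known [4], and conformal martingales have efficiency guarantees for binary data [3]. On general spaces, existing methods compete with a restricted class of bets [6, 7]. To our knowledge, no single e-process, conformal or otherwise, was known to attain the optimal rate against all ergodic real-valued Markov chains.

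Our construction rests on a counting identity. Cut the observation space into finitely many ordered cells. Each conformal p-value then lies in an interval determined by the cell labels alone, and the reciprocal lengths of these intervals multiply to a multinomial coefficient. Up to a polynomial factor, that coefficient is the reciprocal of the maximised i.i.d. likelihood of the labels. A bettor who treats the labels as latent variables can therefore match a generalised likelihood ratio, for all choices of cells at once.

We obtain four results.

- One conformal test martingale is asymptotically log-optimal among all e-processes against every stationary ergodic, piecewise ergodic or drifting alternative.
- A Bayesian variant matches every quantised piecewise Markov likelihood ratio on every data sequence, with an explicit logarithmic penalty.
- Under (1), we determine the optimal first-order detection delay after a change from an unknown i.i.d. law to an unknown ergodic process.
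- Under a bound on the false-alarm frequency, a distribution-free detector has the first-order expected delay of the best detector that knows both laws.

Section 2 reviews earlier work and Section 3 fixes the benchmark. Section 4 gives a sufficient condition for optimality, which Section 5 verifies for two martingales. Section 6 treats change detection. Sections 7 and 8 cover extensions and limitations, and Appendix A contains the proofs.

## 2 Related work

**Sequential tests of exchangeability.** Conformal test martingales were introduced in [1]. Plug-in versions compete with fixed betting functions [7], and the alternatives that a fixed score cannot detect are studied in [9]. Vovk [3] proves efficiency results for binary observations. Ramdas, Ruf, Larsson and Koolen [4] divide a Markov mixture by the maximised i.i.d. likelihood, an approach that degenerates on continuous spaces. Saha and Ramdas [6] handle general spaces by betting on the order of successive pairs. Such a bet can at most double the wealth, so its rate is at most $\frac12\log2$, whereas the optimal rate can be arbitrarily large.

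**Working models and universal coding.** Betting with the predictive density of the next p-value is the Bayes–Kelly method, developed for binary Markov alternatives in [5]. Kilian, Cortinovis and Caron [10] likewise use a possibly misspecified predictive only to select among valid bets, for bounded means. For binary data, the counting behind Lemma 1 goes back to [3]. Our step is to apply it simultaneously to all monotone quantisations of an injective score. We take switching priors from [11, 12]; see [8] for their use in conformal testing. Ryabko [13] combines universal codes with refining quantisations. For two independent samples, the asymptotic sufficiency of ranks is due to Hájek [14], and the weighted Jensen–Shannon divergence also appears in Gutman's universal tests [15].

**Change detection.** Lorden [16] and Lai [17] established optimal delays for known laws, and our lower bounds use Lai's change-of-measure argument. Gordon and Pollak [18] designed rank-based Shiryaev–Roberts schemes tuned to a chosen alternative, and conformal versions appear in [3]. Bhattacharyya and Ramdas [19] study optimal detection with conformal martingales when one i.i.d. law changes to another. To our knowledge, the exact constant for every pair of laws, every pre-change length and dependent post-change data is new.

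## 3 Background on conformal test martingales and oracle growth

Every standard Borel space is isomorphic to a Borel subset of $[0,1]$. We use such an isomorphism as the conformity score. It preserves exchangeability and all information quantities below, so we assume $X_i\in[0,1]$. Logarithms are natural, and $[m]=\{1,\dots,m\}$.

**Conformal test martingales.** Let $V_1,V_2,\dots$ be i.i.d. uniform on $[0,1]$ and independent of the data. Define

$$
p_i=\frac{\#\{j\le i:X_j<X_i\}+V_i\,\#\{j\le i:X_j=X_i\}}{i}.
$$

Under every exchangeable law, the $p_i$ are i.i.d. uniform [1, 2]. A *conformal test martingale* is a product $S_n=\prod_{i\le n}f_i(p_i)$, where $f_i$ is a probability density on $[0,1]$ chosen from $p_{1:i-1}$. Ville's inequality gives (1).

**Competitors.** An *e-sequence* is a sequence of nonnegative, possibly randomised, statistics $E_n$ of $X_{1:n}$ with $\mathbb E E_n\le1$ under every i.i.d. law. This class contains all e-processes for exchangeability, and in particular conformal test martingales based on any conformity measure.

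**Alternatives.** For a stationary law $Q$, let

$$
I(Q)=\lim_{k\to\infty}I(X_{k+1};X_{1:k})\in[0,\infty].
$$

These mutual informations are nondecreasing in $k$, and $I(Q)=0$ exactly when $Q$ is i.i.d.

A *piecewise ergodic alternative* is specified by stationary ergodic laws $Q_1,\dots,Q_J$, with marginals $\mu_1,\dots,\mu_J$, and positive proportions $\pi_j$ summing to one. For each $n$, the sample $X_{1:n}$ consists of $J$ independent consecutive blocks. Block $j$ is drawn from $Q_j$ and has length $\ell_j=\pi_jn+o(n)$. Put

$$
\bar\mu=\sum_j\pi_j\mu_j,\qquad \Gamma=\sum_j\pi_j\big\{I(Q_j)+\mathrm{KL}(\mu_j\|\bar\mu)\big\}.
$$

We use two published facts.

**(F1) Quantisation** [21]. The relative entropy between two laws on $[0,1]^k$ is the increasing limit of the relative entropies of their dyadic quantisations. The same therefore holds for mutual information.

**(F2) Ergodic theorem for densities** [20]. Let $Q$ be stationary ergodic with marginal $\mu$, and let $Q^{(n)}$ be the law of $X_{1:n}$. If $I(Q)+\mathrm{KL}(\mu\|M)<\infty$, then $Q^{(n)}\ll M^n$ and

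$$
\frac1n\log\frac{dQ^{(n)}}{dM^n}(X_{1:n})\to I(Q)+\mathrm{KL}(\mu\|M)\qquad Q\text{-a.s.}
$$

## 4 Latent-label test martingales for exchangeability

A *working model* consists of a law $\Pi$ for a hidden sequence $(Z_i)$ in a countable set, together with closed intervals $C_i(z_{1:i})\subseteq[0,1]$ of positive length. Given the hidden sequence, the model makes the p-values independent and uniform on these intervals. Their joint density is

$$
S_n=\sum_{z_{1:n}}\Pi(z_{1:n})\prod_{i=1}^n\frac{\mathbf 1\{p_i\in C_i(z_{1:i})\}}{|C_i(z_{1:i})|}.\tag{2}
$$

Integrating $S_n$ over $p_n$ gives $S_{n-1}$. Hence (2) is a conformal test martingale, whether or not the working model describes the data. Its bet is the predictive density of $p_n$, which maximises predictive expected log-growth.

To bound (2) from below, we only need one hidden path whose intervals contain the observed p-values. The next lemma supplies such paths.

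A *quantiser* is a nondecreasing map $q:[0,1]\to[m]$. Set $y_i=q(X_i)$ and

$$
F_i(a)=\frac{\#\{1\le j\le i:y_j\le a\}}i,\qquad N_i=\#\{1\le j\le i:y_j=y_i\}.
$$

Let $\widehat H_n$ be the entropy of the empirical distribution of $y_{1:n}$.

**Lemma 1 (Labels locate the p-values).** For every data sequence and every quantiser, $p_i$ lies in $[F_i(y_i-1),F_i(y_i)]$, an interval of length $N_i/i$. Moreover,

$$
n\widehat H_n-(m-1)\log(n+1)\ \le\ \sum_{i=1}^n\log\frac i{N_i}\ \le\ n\log m.
$$

A *kernel of order $k$* is a conditional distribution $K(a\mid c)$ on $[m]$, indexed by $c\in[m]^k$. With the convention $y_i=1$ for $i\le0$, define

$$
\Lambda_n(m,k,J)=\sup\Bigg\{\sum_{j=1}^J\ \sum_{n_{j-1}<i\le n_j}\log K_j(y_i\mid y_{i-k:i-1})+n\widehat H_n\Bigg\}.\tag{3}
$$

The supremum runs over quantisers into $[m]$, boundaries $0=n_0\le\dots\le n_J=n$, and kernels of order $k$. Thus $\Lambda_n$ is the log generalised likelihood ratio of piecewise Markov labels against i.i.d. labels, with the cells also chosen in hindsight.

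We say that $S$ has *sublinear regret* if, for all $m,k,J$, there is a deterministic sequence $\Delta_n=o(n)$ such that, for all values of the $X_i$ and $V_i$,

$$
\log S_n\ge\Lambda_n(m,k,J)-\Delta_n.\tag{4}
$$

**Theorem 1 (Asymptotic log-optimality).** Let $S$ be a conformal test martingale with sublinear regret, and let $(E_n)$ be any e-sequence.

(a) Under every stationary ergodic law $Q$, almost surely,

$$
\lim_n\frac1n\log S_n=I(Q)\qquad\text{and}\qquad\limsup_n\frac1n\log E_n\le I(Q).
$$

(b) Under every piecewise ergodic alternative, $n^{-1}\log S_n\to\Gamma$ in probability and $n^{-1}\mathbb E\log S_n\to\Gamma$. If $\Gamma<\infty$, then for every $\varepsilon>0$,

$$
\mathbb P\big(\log E_n>n(\Gamma+\varepsilon)\big)\to0\qquad\text{and}\qquad\limsup_n\frac1n\mathbb E\log E_n\le\Gamma.
$$

Atoms and infinite rates are allowed. For example, against a stationary Gaussian autoregression with coefficient $a$, the rate is $-\frac12\log(1-a^2)$, although $S$ uses only ranks.

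## 5 Bayesian and finite-state constructions

### 5.1 Dirichlet working model

Draw $m\ge1$ and $k\ge0$ with probability $2^{-m-k-1}$. Start a segment at time $1$, and start a new one at each time $i\ge2$ independently with probability $i^{-2}$. For each segment, draw a kernel of order $k$ whose rows are independent and uniform on the simplex. Generate labels $y_i$ from these kernels, and set $C_i=[F_i(y_i-1),F_i(y_i)]$. Let $S^{\rm D}$ be the resulting martingale (2).

**Proposition 1 (Finite-sample regret).** For all $n,m,k,J$, the martingale $S^{\rm D}$ satisfies (4) with

$$
\Delta_n=(Jm^k+1)(m-1)\log(n+1)+2(J-1)\log n+(m+k+2)\log2.
$$

So $S^{\rm D}$ is asymptotically log-optimal. It is expensive to compute, however, and the penalty is too large to give sharp delays after a very late change. The next construction addresses both points.

### 5.2 Switching working model

A *regime* consists of integers $m,k$, a rational kernel $K$ of order $k$, and intervals $C_1,\dots,C_m\subseteq[0,1]$ with rational endpoints and positive lengths. Its states are the words $(a_0,\dots,a_k)\in[m]^{k+1}$. Such a state $z$ carries the interval $C_z=C_{a_k}$ and moves to $(a_1,\dots,a_k,b)$ with probability $K(b\mid a_1,\dots,a_k)$.

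Write $T$ for this transition matrix on the disjoint union of all regimes. The *neutral* regime has a single state $z_0$, with interval $[0,1]$.

There are countably many regimes. Choose finite unions of regimes $\mathcal Z_1\subseteq\mathcal Z_2\subseteq\cdots$ that contain $z_0$, eventually contain every regime, and satisfy $|\mathcal Z_i|^2\le1+\log i$. Put

$$
\beta_i=\frac1{(i+2)\log^2(i+2)},\qquad c_0=\prod_{i\ge1}(1-\beta_i)>0,\qquad\omega(i)=\log\frac{|\mathcal Z_i|}{\beta_i}.
$$

The function $\omega$ is nondecreasing, and $\omega(i)=\log i+O(\log\log i)$.

The hidden chain starts from $z_0$. At time $i$ it follows $T$ with probability $1-\beta_i$, and otherwise jumps to a uniform state of $\mathcal Z_i$. The martingale (2) is $S_n^\star=\sum_zw_n(z)$, where $w_0$ is the unit mass at $z_0$ and, for $z\in\mathcal Z_i$,

$$
w_i(z)=\frac{\mathbf 1\{p_i\in C_z\}}{|C_z|}\Bigg[(1-\beta_i)\sum_{z'}w_{i-1}(z')T(z',z)+\frac{\beta_iS^\star_{i-1}}{|\mathcal Z_i|}\Bigg].
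$$

Given the list of regimes, this update takes $O(\log i)$ arithmetic operations. A balanced search tree gives $p_i$ in $O(\log i)$ comparisons.

Take any path with $z_i\in\mathcal Z_i$ and $p_i\in C_{z_i}$ for $i\le n$, and any set $\mathcal J\subseteq[n]$ of jump times. Keeping one term of (2) gives

$$
\log S^\star_n\ge\log c_0-\sum_{i\in\mathcal J}\omega(i)+\sum_{i\in[n]\setminus\mathcal J}\log T(z_{i-1},z_i)-\sum_{i=1}^n\log|C_{z_i}|.\tag{5}
$$

In particular, $S_n^\star\ge c_0$ always.

**Proposition 2 (Regret of the switching martingale).** The martingale $S^\star$ has sublinear regret. Theorem 1 therefore applies to it.

## 6 Applications to change detection

Under $\mathbb P_\nu$, let $X_1,\dots,X_\nu$ be i.i.d. from $P$. Independently, let $X_{\nu+1},X_{\nu+2},\dots$ follow a stationary ergodic law $Q$ with marginal $\mu$. Our detectors know none of $\nu$, $P$ and $Q$.

**Bounded false-alarm probability.** Let $\tau_\alpha=\inf\{n:S_n^\star\ge1/\alpha\}$. For $t>0$ and $0\le s<\infty$, define

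$$
G(s,t)=s\,\mathrm{KL}(P\|M_{s,t})+t\big\{I(Q)+\mathrm{KL}(\mu\|M_{s,t})\big\},\qquad M_{s,t}=\frac{sP+t\mu}{s+t},
$$

with $0\cdot\infty=0$. Also put

$$
G(\infty,t)=t\{I(Q)+\mathrm{KL}(\mu\|P)\},\qquad t^*(s)=\inf\{t>0:G(s,t)>1\},
$$

where $\inf\varnothing=\infty$.

**Theorem 2 (Optimal delay at every pre-change length).** Consider any sequence of pairs $(\nu,\alpha)$ along which

$$
L=\log\frac{\nu+1}\alpha\to\infty\qquad\text{and}\qquad\frac\nu L\to s\in[0,\infty].
$$

(a) If $t>t^*(s)$, then $\mathbb P_\nu(\tau_\alpha\le\nu+tL)\to1$.

(b) Let $0<t<t^*(s)$. For each pair, let $\sigma$ be any stopping time that is finite with probability at most $\alpha$ under every i.i.d. law. If $s<\infty$, then $\mathbb P_\nu(\sigma\le\nu+tL)\to0$. If $s=\infty$, then

$$
\frac1\nu\sum_{u=\nu}^{2\nu-1}\mathbb P_u(u<\sigma\le u+tL)\to0.
$$

The optimal delay is thus $(t^*(s)+o(1))L$. The average in (b) excludes tests that spend their whole error budget on one anticipated change time. Since (a) holds along every sequence, it is uniform over $u\in[\nu,2\nu)$ when $s=\infty$.

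For fixed $\alpha$ and a late change, the first-order delay is $\log\nu/\{I(Q)+\mathrm{KL}(\mu\|P)\}$. For $\nu=0$, it is $\log(1/\alpha)/I(Q)$.

**Bounded false-alarm frequency.** Fix $\gamma>1$ and let $\mathcal Z=\mathcal Z_{\lceil\gamma\rceil}$. Starting from $\widetilde w_0=0$, run the Shiryaev–Roberts recursion

$$
\widetilde w_i(z)=\frac{\mathbf 1\{p_i\in C_z\}}{|C_z|}\Bigg[\sum_{z'}\widetilde w_{i-1}(z')T(z',z)+\frac1{|\mathcal Z|}\Bigg],\qquad z\in\mathcal Z.
$$

Whenever $\sum_z\widetilde w_i(z)\ge\gamma$, raise an alarm and reset $\widetilde w_i$ to zero. The p-values continue to use all past observations. Let $\nu+D_\nu$ be the time of the first alarm after $\nu$.

**Theorem 3 (No first-order cost for unknown laws).** Under every exchangeable law, the expected number of alarms up to time $n$ is at most $n/\gamma$. Suppose that the post-change data are i.i.d. from $\mu\ne P$, and that $\nu_\gamma/\log\gamma\to\infty$. Then

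$$
\lim_{\gamma\to\infty}\ \sup_{\nu\ge\nu_\gamma}\frac{\mathbb E_\nu D_\nu}{\log\gamma}=\frac1{\mathrm{KL}(\mu\|P)}.
$$

For any detector satisfying the same false-alarm bound under i.i.d. sampling from $P$ alone, the lower limit of this quantity is at least $1/\mathrm{KL}(\mu\|P)$. This includes detectors that know $P$ and $\mu$.

## 7 Extensions beyond piecewise ergodic alternatives

**Gradual drift.** Let $(P_u)_{u\in[0,1]}$ be any measurable family of laws, and put $\bar P=\int_0^1P_u\,du$. For each $n$, independently over $i\le n$, draw $U_i$ uniformly from $((i-1)/n,i/n]$ and draw $X_i$ from $P_{U_i}$.

**Proposition 3 (Log-optimality under drift).** If $S$ is a conformal test martingale with sublinear regret, then

$$
\frac1n\log S_n\to\Gamma_{\rm d}:=\int_0^1\mathrm{KL}(P_u\|\bar P)\,du\qquad\text{in probability}.
$$

If $\Gamma_{\rm d}<\infty$, every e-sequence satisfies $\mathbb P(\log E_n>n(\Gamma_{\rm d}+\varepsilon))\to0$ for all $\varepsilon>0$.

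**Non-ergodic data.** For a stationary process, Theorem 1(a) applies to each ergodic component. The optimal rate is then the value of $I$ at the realised component, and $S^\star$ attains it. In particular, $S^\star$ rejects almost surely on every component that is not i.i.d. On an i.i.d. component, no valid test rejects with probability above $\alpha$.

## 8 Discussion and limitations

Against the alternatives considered here, reducing the data to conformal p-values loses no evidence to first order. One fixed injective score suffices, and the bets do all of the adaptation.

The optimality statements are asymptotic and hold for each fixed alternative. Proposition 1 is nonasymptotic, but we do not claim that its penalty is sharp. The switching martingale activates regimes very slowly, so its low cost per update does not imply good power in small samples. In high dimension, a generic embedding into $[0,1]$ may need many cells to expose dependence. A score fitted on separate data can be used instead, in which case the results apply to the process of scores.

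## A Proofs

### A.1 Proof of Lemma 1

Since $q$ is nondecreasing, $y_j<y_i$ implies $X_j<X_i$, and $X_j\le X_i$ implies $y_j\le y_i$. These implications give the two bounds on $p_i$.

Suppose that label $a$ occurs $b_a$ times in $y_{1:n}$. Along its occurrences, $N_i$ takes the values $1,\dots,b_a$. Hence

$$
\prod_{i=1}^n\frac i{N_i}=\frac{n!}{\prod_ab_a!}.
$$

This is the size of a type class, so it is at most $m^n$. By the standard bound for types, it is at least $e^{n\widehat H_n}$ divided by the number of types. That number is at most $(n+1)^{m-1}$. ∎

### A.2 Proof of Theorem 1

We treat both parts together, taking $J=1$ in (a). Limits are almost sure in (a) and in probability in (b).

*1. Lower bound.* Fix a dyadic quantiser $q$ with $m$ cells, an order $k$ and $\delta\in(0,1)$. Write $Y_i=q(X_i)$, and let a superscript $q$ denote the image of a law under $q$.

Let $K_j^0$ be a version of the conditional law of $Y_{k+1}$ given $Y_{1:k}$ under $Q_j$. In (3), use the true block boundaries and the kernels $K_j=(1-\delta)K_j^0+\delta/m$.

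The functions $\log K_j$ are bounded, so the first $k$ terms of each block contribute $O(1)$. By the ergodic theorem, the average of $\log K_j$ over block $j$ converges to a number that is at least

$$
-H_{Q_j}(Y_{k+1}\mid Y_{1:k})+\log(1-\delta).
$$

The ergodic theorem also gives

$$
\widehat H_n\to H(\bar\mu^q)=\sum_j\pi_j\big\{H(\mu_j^q)+\mathrm{KL}(\mu_j^q\|\bar\mu^q)\big\}.
$$

By (4), $n^{-1}\log S_n$ is therefore bounded below by a sequence whose limit is at least

$$
\sum_j\pi_j\big\{I_{Q_j}(Y_{k+1};Y_{1:k})+\mathrm{KL}(\mu_j^q\|\bar\mu^q)\big\}+\log(1-\delta).
$$

By (F1), the supremum of this expression over $q$, $k$ and rational $\delta$ is $\Gamma$. Only countably many choices are involved. This proves the lower bound, including when $\Gamma=\infty$.

*2. Upper bound.* Assume $\Gamma<\infty$. Let $\mathcal L_n$ be the density of the law of $X_{1:n}$ with respect to $\bar\mu^n$. Independence of the blocks and (F2) give $n^{-1}\log\mathcal L_n\to\Gamma$. Moreover,

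$$
\mathbb E[E_n/\mathcal L_n]\le\mathbb E_{\bar\mu^n}[E_n]\le1.\tag{6}
$$

Hence $\mathbb P(E_n>n^2\mathcal L_n)\le n^{-2}$. This gives the bound in probability in (b), and the Borel–Cantelli lemma gives the almost sure bound in (a). Since $S$ is itself an e-sequence, its limits follow.

*3. Expectations.* If $\Gamma<\infty$, Jensen's inequality, (6) and the chain rule give

$$
\mathbb E\log E_n\le\mathbb E\log\mathcal L_n\le\sum_j\ell_j\big\{I(Q_j)+\mathrm{KL}(\mu_j\|\bar\mu)\big\}=n\Gamma+o(n).
$$

Taking $m=1$ in (4) gives $\log S_n\ge-o(n)$ deterministically. Step 1 and Fatou's lemma then give $\liminf_nn^{-1}\mathbb E\log S_n\ge\Gamma$, whether or not $\Gamma$ is finite. ∎

### A.3 Proof of Proposition 1

Fix a quantiser, boundaries and kernels in (3), and discard empty segments. Since $\prod_{i\ge2}(1-i^{-2})=1/2$, the working model selects $m$, $k$ and these boundaries with probability at least $2^{-m-k-2}n^{-2(J-1)}$.

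Consider one segment and one context. Let $b_a$ count the occurrences of label $a$ in that context, and put $b=\sum_ab_a\le n$. Under the uniform law on the simplex,

$$
\int\prod_a\theta_a^{b_a}\,d\theta=\binom{b+m-1}{m-1}^{-1}\frac{\prod_ab_a!}{b!}\ \ge\ (n+1)^{-(m-1)}\max_\theta\prod_a\theta_a^{b_a}.
$$

The inequality holds because a multinomial probability is at most one. There are at most $Jm^k$ pairs of a segment and a context.

Keep the term of (2) given by the true labels. By Lemma 1, all its indicators equal one, and its product of reciprocal lengths is at least $e^{n\widehat H_n}(n+1)^{-(m-1)}$. Multiplying these bounds and taking the supremum in (3) proves the claim. ∎

### A.4 Proof of Proposition 2

Fix $m,k,J$ and an integer $r\ge2$. Fix a data sequence, together with a quantiser, boundaries and kernels for which the expression in (3) is finite. Write $\kappa_i\le0$ for its term $\log K_j(y_i\mid y_{i-k:i-1})$ at time $i$.

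*1. Windows.* Put $i_0=\lceil n/r\rceil$. Split $\{i_0+1,\dots,n\}$ into at most $r^2+J$ windows of consecutive times, each inside one segment and of length at most $\lceil n/r^2\rceil$. If $u$ is the first time of a window and $i$ belongs to that window, then

$$
|F_i(a)-F_u(a)|\le\frac{i-u}i\le\frac1r\qquad\text{for all }a.
$$

For this window, take

$$
C_a=\left[\frac{\lfloor rF_u(a-1)\rfloor-1}r,\ \frac{\lceil rF_u(a)\rceil+1}r\right]\cap[0,1].
$$

By Lemma 1, throughout the window we have $p_i\in C_{y_i}$ and $|C_{y_i}|\le N_i/i+6/r$.

*2. Kernels.* Replace the kernel $K$ of the segment by

$$
K'(a\mid c)=\frac{\lceil rmK(a\mid c)\rceil}{\sum_b\lceil rmK(b\mid c)\rceil}\ \ge\ e^{-1/r}K(a\mid c).
$$

The resulting regimes belong to a finite set that depends only on $m,k,r$. Once $n$ exceeds a threshold depending only on these three numbers, they all lie in $\mathcal Z_{i_0}$.

*3. The path.* Stay in $z_0$ through time $i_0$. At the start of each window, jump into its regime, and occupy the state $y_{i-k:i}$ at each time $i$ of the window. Since $\kappa_i\le0$ at the jump times, (5) gives

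$$
\log S_n^\star\ge\log c_0-(r^2+J)\omega(n)-\frac nr+\sum_{i>i_0}\left\{\kappa_i+\log\frac i{N_i}-\log\Big(1+\frac{6i}{rN_i}\Big)\right\}.
$$

*4. Error terms.* With the label counts $b_a$ of Appendix A.1,

$$
\sum_{i\le n}N_i^{-1/2}\le2\sum_a\sqrt{b_a}\le2\sqrt{mn}.
$$

Using $\log(1+x)\le\sqrt x$, we obtain

$$
\sum_{i\le n}\log\Big(1+\frac{6i}{rN_i}\Big)\le5n\sqrt{m/r}.
$$

Lemma 1, applied at times $n$ and $i_0$, gives

$$
\sum_{i>i_0}\log\frac i{N_i}\ge n\widehat H_n-(m-1)\log(n+1)-i_0\log m.
$$

Finally, $\sum_{i>i_0}\kappa_i\ge\sum_{i\le n}\kappa_i$. Uniformly over the data, it follows that

$$
\frac{\Lambda_n(m,k,J)-\log S_n^\star}n\le\frac{1+\log m}r+5\sqrt{\frac mr}+O_{m,J,r}\Big(\frac{\log n}n\Big).
$$

Let $n\to\infty$ and then $r\to\infty$. For each fixed $n$ the worst-case regret is finite, since $\Lambda_n\le n\log m$ and $S_n^\star\ge c_0$. ∎

### A.5 Two tools for change detection

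**Lemma 2 (A regime for late changes).** Let $0<\rho<I(Q)+\mathrm{KL}(\mu\|P)$. There are a quantiser $q$, a regime $(m,k,K,C_{1:m})$ with $K>0$, and $\varepsilon>0$ with the following properties.

(i) The bounded variables $\xi_i=\log\{K(y_i\mid y_{i-k:i-1})/|C_{y_i}|\}$, for $i>\nu+k$, have mean greater than $\rho$ under $\mathbb P_\nu$.

(ii) For each $\nu\ge1$ there is an event $A_\nu$, of probability at least $1-2me^{-2\varepsilon^2\nu}$, on which $p_i\in C_{y_i}$ for all $\nu<i\le(1+\varepsilon)\nu$.

If $Q$ is i.i.d., one may take $k=0$.

*Proof.* By (F1), choose $q$ and $k$ such that

$$
I_Q(Y_{k+1};Y_{1:k})+\mathrm{KL}(\mu^q\|P^q)>\rho.
$$

The left side is the mean of $\xi_i$ when $K$ is the true conditional law and $|C_a|$ is replaced by $P^q(a)$.

Put $F(a)=P(q(X)\le a)$. Take a positive rational $K$ close to the true conditional law. Take $\varepsilon$ small, and choose rational intervals

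$$
C_a\supseteq[F(a-1)-2\varepsilon,\ F(a)+2\varepsilon]\cap[0,1]\qquad\text{with}\qquad|C_a|\le P^q(a)+5\varepsilon.
$$

The mean of $\xi_i$ is a finite sum. It converges to the left side above, possibly $+\infty$, as these approximations improve. This gives (i).

Let $A_\nu=\{\max_a|F_\nu(a)-F(a)|\le\varepsilon\}$. Hoeffding's inequality gives the stated probability. For $\nu<i\le(1+\varepsilon)\nu$ we have $|F_i(a)-F_\nu(a)|\le\varepsilon$, so Lemma 1 gives (ii). ∎

The second tool is a change of measure. Suppose that the law of $X_{1:n}$ under $\mathbb P$ has density $\mathcal L$ with respect to its law under $\mathbb P'$. Let $B$ be an event determined by $X_{1:n}$ and independent randomisation. Splitting $B$ according to whether $\log\mathcal L\le x$ gives

$$
\mathbb P(B)\le e^x\,\mathbb P'(B)+\mathbb P(\log\mathcal L>x).\tag{7}
$$

### A.6 Proof of Theorem 2

Write $d=\lfloor tL\rfloor$.

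*1. The function $G$.* We claim that $G(s,t)>1$ for $t>t^*(s)$, and that $G(s,t)<1$ for $t<t^*(s)$. This is immediate if $s\in\{0,\infty\}$ or $I(Q)=\infty$.

In the remaining case, $M_{s,t}$ minimises $s\,\mathrm{KL}(P\|M)+t\,\mathrm{KL}(\mu\|M)$ over $M$. Hence, for $t'>t$,

$$
G(s,t')\ge G(s,t)+(t'-t)\big\{I(Q)+\mathrm{KL}(\mu\|M_{s,t'})\big\}.
$$

So $G(s,\cdot)$ is strictly increasing, unless $I(Q)=0$ and $\mu=P$, in which case it vanishes identically. The claim follows.

*2. Part (a) for $s<\infty$.* If $s>0$, apply Theorem 1(b) to two blocks of lengths $\nu$ and $d$. It gives $L^{-1}\log S^\star_{\nu+d}\to G(s,t)>1$ in probability.

If $s=0$, repeat Step 1 of Appendix A.2 with the uniform kernel on the first block. That block contributes $-\nu\log m=o(L)$ and does not affect the limit of $\widehat H_{\nu+d}$. So $L^{-1}\log S^\star_{\nu+d}$ exceeds any fixed number below $tI(Q)=G(0,t)$ with probability tending to one.

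In both cases, $\log S^\star_{\nu+d}\ge L\ge\log(1/\alpha)$ with probability tending to one.

*3. Part (a) for $s=\infty$.* Apply Lemma 2 with some $\rho>1/t$. Eventually its regime lies in $\mathcal Z_\nu$ and $d\le\varepsilon\nu$. On $A_\nu$, use the path that stays neutral through time $\nu+k$, jumps once, and then follows the true labels. By (5),

$$
\log S^\star_{\nu+d}\ge\log c_0-\omega(\nu+k+1)+\sum_{i=\nu+k+1}^{\nu+d}\xi_i.
$$

By the ergodic theorem, the sum exceeds $\rho d$ with probability tending to one. Since $\log(\nu+1)\le L$, we have $\omega(\nu+k+1)=\log(\nu+1)+O(\log L)$. As $\rho t>1$, the right side exceeds $L-\log(\nu+1)=\log(1/\alpha)$ with probability tending to one.

*4. Part (b) for $s<\infty$.* Since $G(s,t)<1$, there are $\eta>0$ and a law $M$ such that $\mathrm{KL}(P\|M)<\infty$ and

$$
g:=s\,\mathrm{KL}(P\|M)+t\{I(Q)+\mathrm{KL}(\mu\|M)\}<1-\eta.
$$

Indeed, take $M=M_{s,t}$ if $s>0$. If $s=0$, take $M=(1-\delta)\mu+\delta P$ with $\delta$ small.

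Let $\mathcal L$ be the density of $X_{1:\nu+d}$ with respect to $M^{\nu+d}$. By (F2), $L^{-1}\log\mathcal L\to g$ in probability. When $s=0$, this uses the fact that the pre-change part has expected absolute value $O(\nu)=o(L)$.

The stopping time $\sigma$ is valid under i.i.d. sampling from $M$. Hence (7) gives

$$
\mathbb P_\nu(\sigma\le\nu+d)\le\alpha e^{(1-\eta)L}+o(1)=(\nu+1)e^{-\eta L}+o(1)\to0.
$$

*5. Part (b) for $s=\infty$.* Choose $\eta>0$ with $G(\infty,t)<1-\eta$, and let $P^\infty$ denote i.i.d. sampling from $P$. Each value of $\sigma$ lies in at most $d$ of the intervals $(u,u+d]$, so

$$
\sum_uP^\infty(u<\sigma\le u+d)\le d\alpha.
$$

The density of $X_{1:u+d}$ under $\mathbb P_u$ with respect to $P^\infty$ involves only the $d$ post-change observations. Its law under $\mathbb P_u$ does not depend on $u$. By (F2) and (7), the average in the theorem is at most

$$
\frac{d\alpha}\nu e^{(1-\eta)L}+o(1)\le2de^{-\eta L}+o(1)\to0.\qquad∎
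$$

### A.7 Proof of Theorem 3

*1. False alarms.* Let $R_i$ and $R_i^+$ be the total mass of $\widetilde w_i$ before and after a possible reset. Under exchangeability, $\mathbb E[R_i\mid p_{1:i-1}]=R_{i-1}^++1$. Summing over $i$ gives

$$
n=\mathbb E\sum_{i\le n}(R_i-R_i^+)+\mathbb ER_n^+.
$$

Each alarm contributes at least $\gamma$ to the sum, which proves the bound.

*2. Upper bound on the delay.* Fix $0<\rho<\mathrm{KL}(\mu\|P)$ and apply Lemma 2 with $k=0$. Its regime lies in $\mathcal Z$ for large $\gamma$. Put

$$
d=\big\lceil\rho^{-1}\log(\gamma|\mathcal Z|)\big\rceil=(\rho^{-1}+o(1))\log\gamma.
$$

Split the post-change times into blocks of length $d$. Call a block *good* if its $\xi_i$ sum to at least $\rho d$. These events are independent. By Hoeffding's inequality, each fails with probability at most $e^{-cd}$, where $c>0$ does not depend on $\gamma$ or $\nu$.

On $A_\nu$, every good block inside $(\nu,(1+\varepsilon)\nu]$ contains an alarm. To see this, suppose that no reset occurs in the block before its last time. The path that enters the regime at the first time of the block and follows the true labels then contributes at least $e^{\rho d}/|\mathcal Z|\ge\gamma$.

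We also always have $D_\nu\le\gamma|\mathcal Z|+1$, because the neutral state gains mass $1/|\mathcal Z|$ at every step. Therefore

$$
\mathbb E_\nu D_\nu\le\frac d{1-e^{-cd}}+(\gamma|\mathcal Z|+1)\Big(2me^{-2\varepsilon^2\nu}+e^{-c(\varepsilon\nu-d)}\Big).
$$

The second term tends to zero uniformly over $\nu\ge\nu_\gamma$, since $\nu_\gamma/\log\gamma\to\infty$. Letting $\rho\uparrow\mathrm{KL}(\mu\|P)$ gives the upper bound.

*3. Lower bound on the delay.* We may assume $\mathrm{KL}(\mu\|P)<\infty$. Fix $t,\eta>0$ with $t\,\mathrm{KL}(\mu\|P)<1-\eta$, and now put $d=\lfloor t\log\gamma\rfloor$. Any detector with the stated false-alarm bound satisfies

$$
\sum_{u<n}P^\infty(D_u\le d)\le\frac{d(n+d)}\gamma\qquad\text{for all }n.
$$

Letting $n\to\infty$ shows that some $u\ge\nu_\gamma$ has $P^\infty(D_u\le d)\le2d/\gamma$. For this $u$, (7) and the law of large numbers give

$$
\mathbb P_u(D_u\le d)\le2d\gamma^{-\eta}+o(1)\to0.
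$$

Hence $\mathbb E_uD_u\ge(t-o(1))\log\gamma$. Let $t\uparrow1/\mathrm{KL}(\mu\|P)$. By Step 1, this bound also applies to our detector. ∎

### A.8 Proof of Proposition 3

Let $(U,X)$ have law $du\,P_u(dx)$, so that $\Gamma_{\rm d}=I(U;X)$. This law is the average of the laws of the pairs $(U_i,X_i)$. For every integrable $h$, it follows that

$$
\frac1n\sum_{i=1}^nh(U_i,X_i)\to\mathbb Eh(U,X)\qquad\text{in }L^1.\tag{8}
$$

For bounded $h$, this holds because the mean is exact and the variance is $O(1/n)$. The general case follows by truncation.

In (3), take $k=0$, a dyadic quantiser $q$, a power of two $J$, and $n_j=\lfloor jn/J\rfloor$. Let $K_j$ be the empirical law of the labels in segment $j$. For all but at most $J$ indices $i$, the segment containing $i$ is $\lceil JU_i\rceil$. By (8), the expression in (3), divided by $n$, converges in probability to $I(\lceil JU\rceil;q(X))$. By (F1), these limits increase to $\Gamma_{\rm d}$. Together with (4), this gives the lower bound.

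If $\Gamma_{\rm d}<\infty$, let $f$ be the density of $(U,X)$ with respect to $du\,\bar P(dx)$. Then $\mathcal L_n=\prod_if(U_i,X_i)$ is the likelihood ratio against the model in which the $X_i$ are i.i.d. from $\bar P$, independently of the $U_i$. As in (6), $\mathbb E[E_n/\mathcal L_n]\le1$. By (8), $n^{-1}\log\mathcal L_n\to\Gamma_{\rm d}$ in probability. Markov's inequality then gives the upper bound for every e-sequence, including $S$. ∎
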